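# JOINT DISTRIBUTION OF BASIC SOLUTIONS OF HEAVY-TAILED RANDOM LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with $m$ constraints whose matrix has independent, identically distributed, symmetric entries with a regularly varying tail of index $\alpha\in(0,2)$. For a basis chosen in advance, we find the limit law, as $m\to\infty$, of every fixed block of the simplex tableau. Each entry tends to a ratio of two independent stable variables, as in Girko's law, but the entries of a column are not jointly such ratios. For Cauchy data a column behaves like $(g_ig_i'/g_0g_0')_i$ with independent normal variables, and the dual slacks in Todd's model have order $\sqrt m$. We also prove that the smallest singular values of the basis, suitably scaled, have the same limit law as in the Gaussian case for every $\alpha\in(0,2)$. This was known for a narrower class of entries and for $\alpha$ outside a non-explicit countable set.

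*Mathematics subject classification:* 90C05, 60B20, 60E07.

*Key words:* Probabilistic LP models, Random linear systems, Stable laws, Least singular value.

## 1. Introduction

Todd [17] introduced Gaussian linear programming (LP) models in which the distribution of a vertex can be computed. This is possible because the solution of a square Gaussian system has the law of $(g_1,\dots,g_m)/g_0$, with independent standard normal $g_i$. Girko [8] found that for symmetric $\alpha$-stable coefficients each coordinate of the solution has the law of $\lambda_1/\lambda_0$, with independent stable $\lambda_i$. Huang [11] used this to bound the expected number of interior-point iterations on the Cauchy version of Todd's model, and wrote the coordinates as $\lambda_i/\lambda_0$, $i=1,\dots,m$. The argument, however, treats one coordinate at a time. What is the joint distribution?

For light tails the Gaussian answer persists in the limit; see Girko's arctangent law [9] and the joint limit theorem of Nguyen and Vu [15] for subgaussian entries. For infinite variance the closest results come from random matrix theory. Aggarwal, Lopatto and Marcinek [1] studied symmetric Lévy matrices. They showed, in the sense of moments, that the entries of the median eigenvector behave like independent copies of $g/\sqrt S$, where $S$ is a positive $\alpha/2$-stable variable. Louvaris [13] proved that the smallest singular values of a non-symmetric Lévy matrix follow the Gaussian limit law, with a polynomial rate. Both papers use Dyson Brownian motion and take entries that are a stable variable plus one of finite variance. Both exclude a non-explicit countable set of values of $\alpha$, which is conjectured to be empty [13, Remark 1.3]. Their statements therefore do not tell whether the Cauchy case is covered.

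We treat all symmetric entry laws with a regularly varying tail of index $\alpha\in(0,2)$. For an $m\times m$ system, we show that any fixed number of coordinates of the solution converge jointly to
$$(\zeta_1/\zeta_0,\ \zeta_2/\zeta_0,\ \dots),\qquad \zeta_i=\text{const}\cdot g_i/\sqrt{S_i}.$$
A stable variable can be written as $\lambda_i=\sqrt{2S_i}\,g_i$, so the scale $S_i$ has moved to the denominator. A single ratio cannot detect this, and Girko's law holds in the limit for the whole class. Two coordinates do detect it. More generally, we obtain the law of any fixed block of the tableau of a fixed basis, together with the cost row. This gives the limit laws of the primal and dual vertices of a fixed basis in Todd's model with stable entries, and corrects Lemma 2.3 of [11]. It also yields the limit law of [13] for every $\alpha\in(0,2)$, though without a rate. For example, the least singular value of an $m\times m$ standard Cauchy matrix satisfies
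$$\mathbb P(\sigma_{\min}>t)\longrightarrow \exp(-\pi t/2-\pi^2t^2/8),\qquad t\ge0.$$

The main idea is that a heavy-tailed matrix has many rows without any large entry. Forcing a few more rows to be of this kind hardly changes the law of the kernel, and such rows act on a well-spread subspace like Gaussian rows. This replaces Dyson Brownian motion. The normal approximation of small jumps is classical [2]. We also borrow fractional moments of the resolvent from Bordenave and Guionnet [5], a Fourier argument in the manner of Halász [10], Milman's proof of Dvoretzky's theorem [14], and the reduction to a few coordinates from [15] and from Tao and Vu [18].

Section 2 describes the model. Section 3 bounds the moments of null vectors, and Section 4 finds their distribution. The tableau and the vertices are treated in Section 5 and the singular values in Section 6. Section 7 lists what remains open.

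## 2. The Probabilistic Model

Let $e$ be a vector of ones, and let $A=(B,N)$, where $B$ is $m\times m$ and $N$ is $m\times d$. The programs are

(LP) minimize $e^Tx$ subject to $Ax=Ae$, $x\ge0$,

(LD) minimize $e^Ts$ subject to $s=e-A^Ty$, $s\ge 0$.

As in [11], a vertex means a basic solution, feasible or not. The vertices belonging to $B$ have $x_N=0$, $s_B=0$ and
$$x_B=e+B^{-1}Ne,\qquad s_N=e-(B^{-1}N)^Te.\tag{1}$$

**Standing assumption.** The entries of $A$ are independent copies of a symmetric variable $a$, and $F(t)=\mathbb P(|a|>t)$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha<2$.

These are exactly the symmetric laws attracted to an $\alpha$-stable law. Atoms are allowed. By Komlós [12], a square matrix with independent entries of a fixed nondegenerate law is invertible with probability tending to one. We may therefore ignore rank deficiency in limit statements.

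Let $\varphi$ be the characteristic function of $a$. Choose $b_n\to\infty$ with $n(1-\varphi(1/b_n))\to1$, and put $h=a/b_n$. Then $b_n=n^{1/\alpha+o(1)}$. If $\varphi(t)=e^{-|t|^\alpha}$, we can take $b_n=n^{1/\alpha}$.

The letter $g$ denotes standard normal variables or vectors, $|\cdot|$ is the Euclidean norm, and $\Rightarrow$ is convergence in distribution. Let $S>0$ satisfy $\mathbb Ee^{-tS}=\exp(-t^{\alpha/2})$. Integrating against $t^{p-1}$ gives
$$\mathbb ES^{-p}=\Gamma(1+2p/\alpha)/\Gamma(1+p),\qquad p>0.\tag{2}$$
With $S$ independent of $g$, define
$$\gamma=\mathbb ES^{-1}=\Gamma(1+2/\alpha),\qquad \lambda=\sqrt{2S}\,g,\qquad \zeta=g/\sqrt{\gamma S}.$$
We use these definitions also for $g\in\mathbb R^k$, with a single scalar $S$. Then $\lambda$ has characteristic function $e^{-|t|^\alpha}$, while $\zeta$ has identity covariance and moments of all orders. Subscripts denote independent copies. For $\alpha=1$ we have $\gamma=2$ and $S=1/(2g'^2)$ in law, so a scalar $\zeta$ is a product of two independent standard normal variables.

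The next lemma collects what we need from regular variation.

**Lemma 2.1.** *Put $\Phi(t)=\mathbb E\min(1,a^2/t^2)$, $\psi_n(x)=n\mathbb E\min(1,h^2x)$ and $\chi_n(x)=n(1-\varphi(x/b_n))$. There are positive constants $c_0,c,C$ such that:*

*(i) $\psi_n$ is concave and nondecreasing on $[0,\infty)$, $\psi_n(0)=0$, and $\psi_n(x)\to c_0x^{\alpha/2}$.*

*(ii) $F(ut)\ge cu^{-\alpha/2}\Phi(t)$ whenever $0<u\le1$ and $ut\ge1$.*

*(iii) $\chi_n(x)\to|x|^\alpha$ uniformly on bounded sets, and $0\le\chi_n(x)\le C(1+x^2)$.*

*(iv) There are $\delta_n>0$ with $\mathbb P(|h|\le\delta_n)^n\ge n^{-1/2}$ for large $n$ and $n\delta_n^{-2}\mathbb E[h^2;|h|\le\delta_n]\to\infty$.*

*Proof.* The ratios of $F(t)$, $\Phi(t)$ and $1-\varphi(1/t)$ have positive finite limits as $t\to\infty$; see [7, VIII.9 and XVII.5]. This gives (i). Together with Potter's bound [4, Theorem 1.5.6], it gives (ii).

The characteristic functions $\varphi(x/b_n)^n$ converge to $e^{-|x|^\alpha}$, hence locally uniformly. Also $\chi_n(x)\le2\psi_n(x^2)\le2\psi_n(1)(1+x^2)$. This proves (iii).

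For fixed $\delta$ we have $n\mathbb P(|h|>\delta)\to c'\delta^{-\alpha}$ with $c'>0$. So $\mathbb P(|h|\le\delta)^n$ has a positive limit, and
$$n\delta^{-2}\mathbb E[h^2;|h|\le\delta]\ge\tfrac n4\,\mathbb P(\delta/2<|h|\le\delta)\to\tfrac{c'}4(2^\alpha-1)\delta^{-\alpha}.$$
Letting $\delta_n\to0$ slowly enough gives (iv). ∎

We will twice use the following approximation theorem [3, Theorem 3.2]. Suppose that $X_{n,L}\Rightarrow X_L$ as $n\to\infty$, that $X_L\Rightarrow X$ as $L\to\infty$, and that $\lim_L\limsup_n\mathbb P(|X_{n,L}-Y_n|>\varepsilon)=0$ for all $\varepsilon>0$. Then $Y_n\Rightarrow X$.

## 3. A Moment Bound for Null Vectors

Fix integers $k\ge0$ and $K\ge1$, and put $\eta=K/n$. In this section constants do not depend on $K$ or $n$. Each estimate holds for all $n$ beyond a threshold, which may depend on all the fixed parameters.

Let $H$ be a $p\times q$ matrix of independent copies of $h$, where $n-k\le p,q\le n$. Denote its columns by $H_j$, and define
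$$Q=\eta(HH^T+\eta^2I)^{-1},\qquad R=\eta(H^TH+\eta^2I)^{-1}.$$
Both lie between $0$ and $\eta^{-1}I$, and $|\operatorname{tr}Q-\operatorname{tr}R|\le k/\eta\le kn$. Transposing $H$ exchanges them.

Let $Q^J$ be defined like $Q$ after deleting the columns in $J$. Then $Q\preceq Q^J\preceq\eta^{-1}I$, the matrix $Q^J$ increases with $J$, and $Q^J-Q$ has rank at most $|J|$. The Schur complement formula and Jacobi's identity for minors of an inverse give
$$R_{jj}=\frac1{\eta+H_j^TQ^{\{j\}}H_j},\qquad \det R_{JJ}=\prod_{j\in J}\frac1{\eta+H_j^TQ^{J\cap\{1,\dots,j\}}H_j}.\tag{3}$$

For a positive semidefinite matrix $P$ of order at most $n$, put
$$Y(P)=\frac1n\sum_i\psi_n(P_{ii}).$$
By Lemma 2.1(i), $Y$ is monotone and subadditive, and $Y(P)\le\psi_n(\operatorname{tr}P/n)$.

**Lemma 3.1.** *Given $\theta>0$ and $\nu\ge1$, there are $K_0$ and $C$ with the following property. Let $K\ge K_0$, and let $P$ be deterministic with $0\preceq P\preceq\eta^{-1}I$ and $Y(P)\ge\theta$. If $z$ is a vector of independent copies of $h$, then*
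$$\mathbb E(\eta+z^TPz)^{-\nu}\le C.$$

*Proof.* Fix $0<\beta\le1/2$ with $\beta<1/\alpha-1/2$, so that $b_n\ge n^{1/2+\beta}$ for large $n$. Put $\ell=\lceil4(\nu+1)/(\alpha\beta)\rceil$. Let $v_i$ be the $i$th column of $P^{1/2}$, and give index $i$ the weight $w_i=\psi_n(|v_i|^2)/n$. The total weight is at least $\theta$. Indices of weight zero are discarded.

Call $i$ *far* from a subspace if the distance from $v_i$ to that subspace is at least $|v_i|/2$. Consider a subspace of dimension at most $\ell$, with orthogonal projector $\Pi$. An index that is not far from it has $|v_i|^2\le4|\Pi v_i|^2$. So these indices have total weight at most
$$\psi_n(4\operatorname{tr}(\Pi P)/n)\le\psi_n(4\ell/K_0)<\theta/2,\tag{4}$$
provided $K_0$ is large.

Let $n^{-\beta}\le u\le1$, and call $i$ *active* if $|z_i||v_i|>u$. Since $|v_i|\le\sqrt n$, Lemma 2.1(ii) applies with $t=b_n/|v_i|$. Hence the probability $\pi_i$ that $i$ is active is at least $cu^{-\alpha/2}w_i$.

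We now build blocks of indices. At each step take the first unexamined index that is far from the span of the vectors in the current block, and reveal $|z_i|$. If the index is active, add it to the block. When the block has $\ell$ members, start an empty one. Stop once the examined weight reaches $\theta/2$. By (4), a suitable index exists until then.

Let $Z$ be the number of active indices found. The sum $\Lambda$ of the examined $\pi_i$ is at least $4Z_0$, where $Z_0=c\theta u^{-\alpha/2}/8$. Conditioning step by step gives $\mathbb E\exp(-Z+(1-e^{-1})\Lambda)\le1$, so $\mathbb P(Z\le Z_0)\le e^{-Z_0}$. Put $M=\lfloor Z_0/\ell\rfloor$, and suppose for now that $M\ge1$. With probability at least $1-e^{-M}$ we obtain $M$ complete blocks.

Condition on all $|z_i|$, and suppose that these blocks exist. The signs of the $z_i$ remain independent and uniform. With $\xi_i=2|z_i|\langle v_i,g\rangle/u$ we have
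$$\mathbb E_{\rm signs}\exp(-2z^TPz/u^2)=\mathbb E_g\prod_i\cos\xi_i.$$
Given its predecessors in its block, each $\xi_i$ is normal with variance at least one. Such a variable has a density modulo $\pi$ bounded by an absolute constant. So the conditional mean of $|\cos\xi_i|^M$ is at most $C/\sqrt M$. Hölder's inequality over the $M$ blocks now bounds the last display by $(C/\sqrt M)^\ell$. Therefore
$$\mathbb P(z^TPz\le u^2)\le e^{-M}+e^2(C/\sqrt M)^\ell\le C'u^{\alpha\ell/4}.$$
If $M=0$, then $u$ is bounded below and the final bound is trivial.

For $1/n\le\varepsilon\le1$, take $u=\varepsilon^\beta$. As $u^2\ge\varepsilon$, we get $\mathbb P(z^TPz\le\varepsilon)\le C'\varepsilon^{\nu+1}$. Since $\eta\ge1/n$, integration finishes the proof. ∎

The next two lemmas say that $R$ is not too large when $Q$ is not too small, and the reverse.

**Lemma 3.2.** *Given $\theta>0$, there are $K_0$ and $C$ such that, for $K\ge K_0$,*
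$$\mathbb P\big(Y(Q)\ge\theta,\ \operatorname{tr}R>Cn\big)\le e^{-K}.$$

*Proof.* If $Y(Q)\ge\theta$, then $Y(Q^J)\ge\theta$ for every $J$. Attach the corresponding indicator to each factor of the product in (3). Integrate over $H_j$, $j\in J$, in increasing order of $j$. At each stage only one remaining factor involves $H_j$, and its matrix is independent of $H_j$. Lemma 3.1 gives $\mathbb E[\det R_{JJ};Y(Q)\ge\theta]\le C_1^{|J|}$. Expanding in principal minors,
$$\mathbb E[\det(I+\eta R);Y(Q)\ge\theta]\le(1+C_1\eta)^q\le e^{C_1K}.$$
The eigenvalues of $\eta R$ lie in $[0,1]$, so $\det(I+\eta R)\ge2^{\eta\operatorname{tr}R}$. Apply Markov's inequality with $C=(C_1+1)/\ln2$. ∎

**Lemma 3.3.** *Given $t>0$, there is $\theta>0$ such that, for every $K$,*
$$\mathbb P\big(Y(Q)\le t,\ Y(R)<\theta\big)\le e^{-K}.$$

*Proof.* Let $|J|=K$. Then $\operatorname{tr}(Q^J-Q)\le n$, so $Y(Q)\le t$ implies $Y(Q^J)\le t+2c_0$. Condition on the columns outside $J$, and suppose that the latter inequality holds.

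For $j\in J$ and $s\ge1$, truncate each $H_{ij}$ at $H_{ij}^2Q^J_{ii}=s$. The cross terms have mean zero by symmetry. A union bound and Markov's inequality give
$$\mathbb P(H_j^TQ^JH_j>s)\le\sum_i\mathbb E\min(1,h^2Q_{ii}^J/s)=Y(Q^J/s)\le Cs^{-\alpha/4}Y(Q^J).$$
The last step uses Lemma 2.1(ii), $F\le\Phi$ and $Q_{ii}^J\le n\le b_n^2$. Choose $s$, depending only on $t$, so that this bound is at most $1/(4e)$.

Call $j$ bad if $R_{jj}<1/(1+s)$. By (3), a bad $j\in J$ has $H_j^TQ^JH_j>s$. These events are conditionally independent. So the number $Z$ of bad indices satisfies
$$\mathbb E\Big[\binom ZK;\,Y(Q)\le t\Big]\le\binom qK(4e)^{-K}.$$
If $Z\ge q/2$ and $q\ge4K$, then $\binom ZK\ge4^{-K}\binom qK$. Thus $\mathbb P(Y(Q)\le t,\ Z\ge q/2)\le e^{-K}$. If $Z<q/2$, then $Y(R)\ge\theta:=c_0(1+s)^{-\alpha/2}/4$ for large $n$. ∎

**Theorem 3.4.** *Let $R^*$ denote $R$ at $\eta=1/n$. For every $\nu\ge1$, the sequence $\frac1n\sum_j(R^*_{jj})^\nu$ is tight.*

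*Proof.* Take $K$ large. We discard four events, each of probability at most $e^{-K}$.

By Lemma 3.3 with $t=1$, we have $\max(Y(Q),Y(R))\ge\theta_1$ for a constant $\theta_1>0$. By Lemma 3.2 for $H$ and for $H^T$, one of the two traces is at most $Cn$. Hence $\operatorname{tr}R\le(C+k)n$, and $Y(R)$ is bounded by a constant. Lemma 3.3 for $H^T$ now gives
$$\mathbb P(Y(Q)<\theta_2)\le4e^{-K}$$
for a constant $\theta_2>0$.

By (3) and Lemma 3.1, $\mathbb E[R_{jj}^\nu;Y(Q)\ge\theta_2]\le C$. Since $\eta R$ increases with $\eta$, we have $R^*\preceq KR$. Consequently
$$\limsup_n\mathbb P\Big(\frac1n\sum_j(R_{jj}^*)^\nu>t\Big)\le4e^{-K}+CK^\nu/t.$$
Let $t\to\infty$ and then $K\to\infty$. ∎

## 4. The Distribution of Null Vectors

Now fix $k\ge1$ and let $H$ be $(n-k)\times n$. Let $U$ be an $n\times k$ matrix whose columns form a uniformly chosen orthonormal $k$-frame in $\ker H$. With probability tending to one they span $\ker H$. Write $u_j^T$ for the $j$th row of $\sqrt n\,U$, so that
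$$\frac1n\sum_ju_ju_j^T=I_k.\tag{5}$$
The law of $(u_j)$ is invariant under permutations, under individual sign changes, and under a common orthogonal map. Since $nUU^T\preceq R^*$, Theorem 3.4 shows that
$$\mu_\nu(U):=\frac1n\sum_j|u_j|^\nu\quad\text{is tight for every }\nu>0.\tag{6}$$

Call a row of $H$ *quiet* if all its entries are at most $\delta_n$ in absolute value, with $\delta_n$ from Lemma 2.1(iv).

**Lemma 4.1.** *Fix $\ell$, and let $H'$ be $H$ conditioned on its first $\ell$ rows being quiet. The total variation distance between the laws of $\ker H$ and $\ker H'$ tends to zero.*

*Proof.* A row is quiet with probability $p_n\ge n^{-1/2}$. Let $Z$ count the quiet rows of $H$. The kernel does not depend on the order of the rows. Averaging over all $\ell$-sets of rows therefore gives, for any measurable set $\mathcal A$ of subspaces,
$$\mathbb P(\ker H'\in\mathcal A)=\mathbb E[\rho;\ \ker H\in\mathcal A],\qquad \rho=\binom Z\ell\Big/\Big(\binom{n-k}\ell p_n^\ell\Big).$$
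As $Z$ is binomial with mean tending to infinity, $\rho\to1$ in probability. Since $\mathbb E\rho=1$, we get $\mathbb E|\rho-1|=2\mathbb E(1-\rho)_+\to0$. ∎

Put $f(x)=\frac1n\sum_j|\sqrt n\,x_j|^\alpha$. For unit vectors $x,y\in\mathbb R^n$,
$$0<f(x)\le1,\qquad|f(x)-f(y)|\le2|x-y|^{\min(\alpha,1)}.\tag{7}$$
This follows from Jensen's inequality, combined with subadditivity of $t^\alpha$ if $\alpha\le1$ and with Minkowski's inequality if $\alpha>1$. For a subspace $\mathcal E$, let $\Delta(\mathcal E)$ be the difference between the maximum and the minimum of $f$ on its unit sphere.

**Lemma 4.2.** *We have $\mathbb E\Delta(\ker H)\to0$.*

*Proof.* Fix $\ell$, put $L=k+\ell$, and take $H'$ as in Lemma 4.1. Its last $n-L$ rows are unconditioned. Let $V$ be a uniformly chosen orthonormal $L$-frame in their kernel. By (6), $\mu_4(V)$ is tight.

Each of the first $\ell$ rows of $H'$ is a vector $z$ with independent symmetric entries, bounded by $\delta_n$ and of some variance $s_n^2$. By Lemma 2.1(iv), $\delta_n^2/(ns_n^2)\to0$. Given $V$, the vector $V^Tz/s_n$ is a sum of independent centered vectors and has covariance $I_L$. The fourth moments of the summands add up to at most
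$$\frac{\delta_n^2}{ns_n^2}\,\mu_4(V),$$
which tends to zero in probability.

Let $X$ be the $\ell\times L$ matrix with these vectors as rows. By Lyapunov's theorem, the conditional law of $X$ converges weakly, in probability, to that of a standard Gaussian matrix. With probability tending to one, $\ker H'=V\ker X$. By (7), the functions $X\mapsto\Delta(V\ker X)$ are bounded by one, and they are equicontinuous at each matrix of full rank, uniformly in $n$ and $V$. With Lemma 4.1 this gives
$$\limsup_n\mathbb E\Delta(\ker H)\le\sup_{n,V}\mathbb E\Delta(V\mathcal E).\tag{8}$$
Here $V$ ranges over deterministic isometries $\mathbb R^L\to\mathbb R^n$, and $\mathcal E$ is a uniformly distributed $k$-dimensional subspace of $\mathbb R^L$.

Fix $\varepsilon>0$. If $o$ is uniform on the unit sphere of $\mathbb R^L$, then (7) and Lévy's concentration inequality [14] show that $f(Vo)$ is within $\varepsilon$ of its median except with probability $Ce^{-c_\varepsilon L}$. Choose a finite net of the unit sphere of $\mathbb R^k$, with mesh so fine that the bound in (7) is at most $\varepsilon$. Map it into $\mathcal E$ by a uniformly random frame. A union bound shows that the right side of (8) is at most $4\varepsilon+C_{k,\varepsilon}e^{-c_\varepsilon L}$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

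It follows that a fresh heavy-tailed vector, projected on the kernel, becomes rotation invariant in the limit.

**Lemma 4.3.** *Let $\kappa_n^\alpha$ be the value of $f$ at the first column of $U$. Let $z_1,\dots,z_r\in\mathbb R^n$ consist of independent copies of $h$, independent of $U$, with $r$ fixed. Then*
$$(\sqrt n\,U^Tz_i/\kappa_n)_{i\le r}\Rightarrow(\lambda_i)_{i\le r},\qquad\lambda_i\in\mathbb R^k.$$

*Proof.* Hölder's inequality and (5) give $\kappa_n^\alpha\ge\mu_4(U)^{-(2-\alpha)/2}$, so $1/\kappa_n$ is tight. Given $U$, the $r$ vectors are independent, each with characteristic function
$$t\mapsto\prod_j\varphi\big(\langle t,u_j\rangle/(\kappa_nb_n)\big).$$
Since $|u_j|\le\sqrt n=o(b_n)$, the arguments tend to zero in probability, uniformly in $j$. So the product equals
$$\exp\Big(-(1+o_P(1))\,\frac1n\sum_j\chi_n(\langle t,u_j\rangle/\kappa_n)\Big).$$
By Lemma 2.1(iii) and (6), the average is $f(Ut)/\kappa_n^\alpha+o_P(1)$. By Lemma 4.2 this tends to $|t|^\alpha$ in probability. Bounded convergence finishes the proof. ∎

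We apply this lemma to a left kernel in order to identify the right kernel.

**Theorem 4.4.** *For fixed $k$ and $r$, $(u_1,\dots,u_r)\Rightarrow(\zeta_1,\dots,\zeta_r)$, where $\zeta_i\in\mathbb R^k$. For every continuous function $\phi$ of polynomial growth, $\frac1n\sum_j\phi(u_j)\to\mathbb E\phi(\zeta)$ in probability.*

*Proof.* Fix $L>\max(k,r)$. Write $H=(H^{(1)},H^{(2)})$, where $H^{(1)}$ has $L$ columns. Let $W$ be a uniformly chosen orthonormal $(L-k)$-frame in $\ker(H^{(2)})^T$. When $H^{(2)}$ has full rank, a vector $x\in\mathbb R^L$ extends to a null vector of $H$ exactly when $W^TH^{(1)}x=0$. So, with probability tending to one, the matrix with rows $u_1^T,\dots,u_L^T$ has column space $\ker(W^TH^{(1)})$.

Apply Lemma 4.3 to $W$, with $n-k$ and $L-k$ in place of $n$ and $k$. A scalar multiple of $W^TH^{(1)}$ converges in law to $G\operatorname{diag}(\sqrt{2S_j})$, where $G$ is an $(L-k)\times L$ standard Gaussian matrix. The kernel of this limit is $\operatorname{diag}(S_j^{-1/2})\ker G$. Now $\ker G$ is uniformly distributed, so it has the law of the column space of an $L\times k$ Gaussian matrix. Hence the column space of $(u_j^T)_{j\le L}$ converges in law to that of $(\zeta_j^T)_{j\le L}$.

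Let $\Pi$ be the orthogonal projector onto the former space, and put $\Sigma=\frac1L\sum_{j\le L}u_ju_j^T$. When $\Sigma$ is invertible,
$$L\Pi_{ij}=u_i^T\Sigma^{-1}u_j.$$
Given the unordered collection of all $u_j$, the first $L$ are a sample without replacement. By (5), the conditional mean of $\|\Sigma-I\|_F^2$ is at most $\mu_4(U)/L$. Also $\mathbb E|u_i|^2=k$. Thus, for $i,j\le r$ and $\varepsilon>0$,
$$\lim_L\limsup_n\mathbb P\big(|L\Pi_{ij}-\langle u_i,u_j\rangle|>\varepsilon\big)=0.$$
For the vectors $\zeta_j$, the corresponding quantities tend to $\langle\zeta_i,\zeta_j\rangle$ by the law of large numbers. By the approximation theorem, the Gram matrix of $u_1,\dots,u_r$ converges in law to that of $\zeta_1,\dots,\zeta_r$. A law invariant under common orthogonal maps is determined by the law of its Gram matrix. With tightness, this proves the first assertion.

For bounded continuous $\phi$, the second assertion follows from exchangeability and the case $r=2$, by computing the mean and variance. It extends to polynomial growth by (6). ∎

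In particular, by (2) and $\mathbb E|g|^\alpha=2^{-\alpha/2}\Gamma(1+\alpha)/\Gamma(1+\alpha/2)$ for scalar $g$,
$$\kappa_n\to\kappa:=\frac1{\sqrt{2\gamma}}\Big(\frac{\Gamma(1+\alpha)}{\Gamma(1+\alpha/2)^2}\Big)^{1/\alpha}\quad\text{in probability}.\tag{9}$$

## 5. The Joint Distribution of the Vertices

Let $D$ consist of the first $k$ columns of $N$, and let $T=B^{-1}D$ be the corresponding part of the tableau. We add the row
$$T_{0j}=m^{-1/2}\sum_{i=1}^mT_{ij}.$$
By (1), the $j$th entry of $s_N$ is $1-\sqrt m\,T_{0j}$.

Let $G$ and $G'$ be standard Gaussian matrices of sizes $(r+1)\times k$ and $k\times k$, and put $\Xi=G(G')^{-1}$, with rows numbered $0,\dots,r$. Let $S_1,\dots,S_r,S_1',\dots,S_k'$ be copies of $S$. Take all these independent, and set $S_0=1/\gamma$.

**Theorem 5.1.** *Under the standing assumption, for fixed $r$ and $k$ and $m\to\infty$,*
$$(T_{ij})_{0\le i\le r,\ 1\le j\le k}\ \Rightarrow\ \Big(\sqrt{S_j'/S_i}\ \Xi_{ij}\Big)_{0\le i\le r,\ 1\le j\le k}.$$
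*In particular, with independent scalar variables on the right,*
$$(T_{i1})_{1\le i\le r}\Rightarrow\Big(\frac{\zeta_i}{\zeta_0}\Big)_i,\qquad(T_{1j})_{j\le k}\Rightarrow\Big(\frac{\lambda_j}{\lambda_0}\Big)_j,\qquad(T_{0j})_{j\le k}\Rightarrow\sqrt{\frac\gamma2}\,\Big(\frac{\lambda_j}{g}\Big)_j.\tag{10}$$
*Moreover, $\frac1m\sum_{i=1}^m|T_{i1}|^p\Rightarrow\mathbb E|\zeta|^p/|\zeta_0|^p$ for every $p>0$.*

*Proof.* Take $n=m+k$ and $H=(D,B)/b_n$. Its null vectors are the pairs $(x,-Tx)$, $x\in\mathbb R^k$. Let $Z$ be the matrix with rows $u_1^T,\dots,u_k^T$. Then row $i\ge1$ of $T$ is $-u_{k+i}^TZ^{-1}$. Row $0$ is $-\bar u^TZ^{-1}$, where $\bar u=m^{-1/2}\sum_{j>k}u_j$.

Multiply the vectors $u_j$, $j>k+r$, by independent random signs, which does not change their joint law. Conditionally on $U$, Lyapunov's theorem applies to their sum, by (5) and (6). The first $r$ terms of $\bar u$ are negligible. So $\bar u$ is asymptotically standard normal and independent of $u_1,\dots,u_{k+r}$.

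By Theorem 4.4, $u_{k+i}\Rightarrow g_i/\sqrt{\gamma S_i}$ and $Z^{-1}\Rightarrow(G')^{-1}\operatorname{diag}(\sqrt{\gamma S_j'})$, jointly. The continuous mapping theorem and the symmetry of $G$ give the first assertion.

A row of $\Xi$ solves a square Gaussian system, so it has the law of $(g_j/g_0)_j$. Given $G'$, a column of $\Xi$ has independent normal entries whose standard deviation is the norm of a column of $(G')^{-1}$. That norm is the reciprocal distance from one row of $G'$ to the span of the others, and has the law of $1/|g_0|$. This gives (10).

For the last assertion we may take $k=1$. Then $T_{i1}=-u_{i+1}/u_1$, and Theorem 4.4 applies. ∎

Each entry $T_{ij}$ with $i\ge1$ thus obeys Girko's law in the limit. The first two laws in (10) nevertheless differ already for pairs. For a pair $(x_1,x_2)$ drawn from either law, consider the joint cumulant of $\ln|x_1|,\ln|x_1|,\ln|x_2|$. It is minus the third cumulant of $\ln|\zeta_0|$ in the first case and of $\ln|\lambda_0|$ in the second. These differ by a quarter of the third cumulant of $\ln S$. By (2), that cumulant is a nonzero multiple of $(2/\alpha)^3-1$.

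The difference is much larger for a whole column. The last assertion of the theorem gives $\max_{i\ge1}|T_{i1}|=o_P(m^\varepsilon)$ for every $\varepsilon>0$, whereas $\max_{i\le m}|\lambda_i/\lambda_0|$ has order $m^{1/\alpha}$.

**Corollary 5.2.** *Let the entries of $A$ be symmetric $\alpha$-stable, $0<\alpha<2$. Fix $r$ and $k$, and let $m\to\infty$ with any $d=d(m)\ge k$. The vertices (1) satisfy*
$$d^{-1/\alpha}\big((x_B)_i-1\big)_{i\le r}\Rightarrow(\zeta_i/\zeta_0)_{i\le r},\qquad m^{-1/2}\big((s_N)_j\big)_{j\le k}\Rightarrow\sqrt{\gamma/2}\,(\lambda_j/g)_{j\le k}.$$
*For Cauchy entries the limits are $(g_ig_i'/g_0g_0')_i$ and $(\lambda_j/g)_j$, with standard Cauchy $\lambda_j$.*

*Proof.* The vector $d^{-1/\alpha}Ne$ is independent of $B$ and has the law of one column of $N$. Apply (10). ∎

Lemma 2.3 of [11] gives a Cauchy dual slack the law of $1-m\lambda_1/\lambda_0$. That would follow if a column of the tableau had the second law in (10). The corollary shows that the correct order is $\sqrt m$. The correction does not harm the iteration bound of [11], which takes from that lemma only a density bound on $(0,1/2)$. Indeed, given $B$, the slack is Cauchy with center $1$, so its density on that interval is at most $1/\pi$.

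## 6. The Least Singular Value of a Basis

Write $\sigma_1\le\sigma_2\le\cdots$ for singular values, and let $G_L$ be an $L\times L$ standard Gaussian matrix. For fixed $r$, the vector $(\sqrt L\,\sigma_i(G_L))_{i\le r}$ converges in law to a vector $(\omega_i)_{i\le r}$ with positive entries [16]. Edelman [6] showed that $\mathbb P(\omega_1>t)=e^{-t-t^2/2}$.

In this section $n=m$ and $H=B/b_n$. Let $y_j$ be the $j$th column of $H^{-1}/\sqrt n$, with $y_j=0$ if $H$ is singular. Following Tao and Vu [18], we recover the largest singular values of the inverse from a few of its columns. Put
$$\Sigma_L=\frac1L\sum_{j\le L}y_jy_j^T.$$
When $H$ is invertible, the eigenvalues of $\Sigma_n$ are $(n\sigma_i(H))^{-2}$.

**Lemma 6.1.** *For fixed $L$, the $L$ largest eigenvalues of $\Sigma_L$ converge in law to the eigenvalues of*
$$\Theta_L=\frac1{2\kappa^2L}\sum_{j\le L}S_j^{-1}v_jv_j^T,$$
*where the $v_j$ are the columns of $G_L^{-1}$, independent of the $S_j$. In particular, $|y_1|$ is tight.*

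*Proof.* Let $U$ be a uniformly chosen orthonormal $L$-frame in the kernel of the last $n-L$ rows of $H$. Let $X$ consist of the first $L$ rows of $\sqrt n\,HU$. When $H$ is invertible, $(y_1,\dots,y_L)=UX^{-1}$, so the nonzero eigenvalues of $\Sigma_L$ are those of $X^{-1}X^{-T}/L$. By Lemma 4.3 and (9), $X\Rightarrow\kappa\operatorname{diag}(\sqrt{2S_j})\,G_L$. ∎

**Lemma 6.2.** *The sequence $\frac1n\sum_j|y_j|^4$ is tight.*

*Proof.* Let $Q^*$ denote $Q$ at $\eta=1/n$. By Theorem 3.4 for $H^T$, the sequence $\Lambda_n=\frac1n\sum_j(Q^*_{jj})^2$ is tight. Write $\sigma=\sigma_1(H)$. When $\sigma>0$,
$$|y_j|^2=\tfrac1n\big((HH^T)^{-1}\big)_{jj}\le\big(1+(n\sigma)^{-2}\big)Q^*_{jj}.$$
So it suffices to show that $\limsup_n\mathbb P(0<n\sigma\le\varepsilon)\to0$ as $\varepsilon\to0$.

Suppose that $0<n\sigma\le\varepsilon\le1$ and $\Lambda_n\le t$. Let $w$ be a unit left singular vector for $\sigma$. Then $nw_j^2\le2Q^*_{jj}$, so the numbers $nw_j^2$ have mean one and mean square at most $4t$. By the Paley–Zygmund inequality, at least $n/(16t)$ of them are at least $1/2$. For each such $j$,
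$$|y_j|^2\ge w_j^2/(n\sigma^2)\ge1/(2\varepsilon^2).$$
The $y_j$ are exchangeable, so Markov's inequality gives
$$\mathbb P(0<n\sigma\le\varepsilon)\le\mathbb P(\Lambda_n>t)+16t\,\mathbb P\big(|y_1|^2\ge1/(2\varepsilon^2)\big).$$
Choose $t$ large and then $\varepsilon$ small, using Lemma 6.1. ∎

**Theorem 6.3.** *Under the standing assumption, for every $\alpha\in(0,2)$ and fixed $r$,*
$$\Big(\tau_\alpha\,\frac m{b_m}\,\sigma_i(B)\Big)_{i\le r}\Rightarrow(\omega_i)_{i\le r},\qquad\tau_\alpha=\Gamma(1+2/\alpha)\Big(\frac{\Gamma(1+\alpha/2)^2}{\Gamma(1+\alpha)}\Big)^{1/\alpha}.$$
*For standard Cauchy entries, $\mathbb P(\sigma_1(B)>t)\to\exp(-\pi t/2-\pi^2t^2/8)$ for all $t\ge0$.*

*Proof.* Given the unordered collection of the $y_j$, sampling without replacement bounds the conditional mean of $\|\Sigma_L-\Sigma_n\|_F^2$ by $\frac1{Ln}\sum_j|y_j|^4$. By Lemma 6.2, for every $\varepsilon>0$,
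$$\lim_L\limsup_n\mathbb P(\|\Sigma_L-\Sigma_n\|_F>\varepsilon)=0.\tag{11}$$

Next we let $L\to\infty$ in $\Theta_L$. By (9), $\gamma/(2\kappa^2)=\tau_\alpha^2$. So the mean of $\Theta_L$ given $G_L$ is $\bar\Theta_L=\tau_\alpha^2G_L^{-1}G_L^{-T}/L$, whose eigenvalues are $\tau_\alpha^2/(L\sigma_i(G_L)^2)$. Since $S^{-1}$ has finite variance,
$$\mathbb E\big[\|\Theta_L-\bar\Theta_L\|_F^2\,\big|\,G_L\big]\le CL^{-2}\sum_j|v_j|^4.\tag{12}$$

Given the singular values of $G_L$, the variable $|v_j|^2$ has the law of $\sum_i\sigma_i(G_L)^{-2}o_i^2$, with $o$ uniform on the unit sphere. Its conditional mean is $\rho_L=\frac1L\sum_i\sigma_i(G_L)^{-2}$, and its conditional mean square is at most $3\rho_L^2$. By the Paley–Zygmund inequality,
$$\mathbb P(\rho_L>t)\le12\,\mathbb P(|v_1|^2>t/2).$$
For every $L$, $|v_1|$ has the law of $1/|g|$ with scalar $g$. Hence $\rho_L$ is tight. Given the singular values, the right side of (12) has mean at most $3C\rho_L^2/L$. So $\|\Theta_L-\bar\Theta_L\|_F\to0$ in probability.

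By Weyl's inequality, the $r$ largest eigenvalues of $\Theta_L$ converge in law to $(\tau_\alpha^2/\omega_i^2)_{i\le r}$. Lemma 6.1, (11), Weyl's inequality and the approximation theorem give the same limit for the $r$ largest eigenvalues of $\Sigma_n$. These are $(m\sigma_i(B)/b_m)^{-2}$, which proves the first assertion. For standard Cauchy entries, $b_m=m$ and $\tau_1=\pi/2$. ∎

In the normalization $F(t)\sim t^{-\alpha}$ of [13], the factor multiplying $m^{1-1/\alpha}\sigma_i(B)$ becomes $\gamma\,(\Gamma(1+\alpha/2)/\Gamma(1-\alpha/2))^{1/\alpha}$. This is the value given by equations (2.5)–(2.7) of [13] at zero. The closed form printed after those equations has the quotient inverted.

## 7. Further Remarks

We have determined the limit law of fixed blocks of the tableau, and of the smallest singular values, for symmetric entries attracted to any non-Gaussian stable law. Our proofs give no rate of convergence. Thus Theorem 6.3 removes the exceptional set from the limit law of [13], but not from its error term or from its delocalization result on an interval of singular values. We have not treated asymmetric entries.

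The basis in Section 5 is chosen before the matrix is seen. Any given basis is optimal with probability $1/\binom{m+d}{m}$ in the stable model, so our limit theorems do not transfer to the optimal vertex by conditioning. We leave its joint distribution open.

## References

[1] Aggarwal, A., Lopatto, P. & Marcinek, J., Eigenvector statistics of Lévy matrices, *Ann. Probab.* **49** (2021), 1778–1846.

[2] Asmussen, S. & Rosiński, J., Approximations of small jumps of Lévy processes with a view towards simulation, *J. Appl. Probab.* **38** (2001), 482–493.

[3] Billingsley, P., *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[4] Bingham, N.H., Goldie, C.M. & Teugels, J.L., *Regular Variation*, Cambridge University Press, 1987.

[5] Bordenave, C. & Guionnet, A., Localization and delocalization of eigenvectors for heavy-tailed random matrices, *Probab. Theory Related Fields* **157** (2013), 885–953.

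[6] Edelman, A., Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* **9** (1988), 543–560.

[7] Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[8] Girko, V.L., On the distribution of solutions of systems of linear equations with random coefficients, *Theor. Probability and Math. Statist.* **2** (1974), 41–44.

[9] Girko, V.L., *Theory of Linear Algebraic Equations with Random Coefficients*, Allerton, 1996.

[10] Halász, G., Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.* **8** (1977), 197–211.

[11] Huang, S., Expected number of iterations of interior-point algorithms for linear programming, *J. Comput. Math.* **23** (2005), 93–100.

[12] Komlós, J., On the determinant of random matrices, *Studia Sci. Math. Hungar.* **3** (1968), 387–399.

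[13] Louvaris, M., Universality of the least singular value and singular vector delocalisation for Lévy non-symmetric random matrices, arXiv:2204.06399.

[14] Milman, V.D. & Schechtman, G., *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer, 1986.

[15] Nguyen, H.H. & Vu, V.H., Normal vector of a random hyperplane, arXiv:1604.04897.

[16] Ramírez, J.A. & Rider, B., Diffusion at the random matrix hard edge, *Comm. Math. Phys.* **288** (2009), 887–906.

[17] Todd, M.J., Probabilistic models for linear programming, *Mathematics of Operations Research* **16** (1991), 671–693.

[18] Tao, T. & Vu, V., Random matrices: the distribution of the smallest singular values, *Geom. Funct. Anal.* **20** (2010), 260–297.
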